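# Steady states, the extreme Thouless effect and spectra of dense networks of introverts and extroverts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a preferred degree network, each individual adds or cuts a uniformly chosen link in order to approach a preferred number of contacts. We determine the steady state, up to $o(N^2)$ links, for $N\to\infty$ introverts and extroverts in any positive proportions, with preferred degrees $\theta_IN$ and $\theta_EN$, where $0<\theta_I\le\theta_E<1$. It is a stochastic block model with deterministic parameters, except when the proportions are equal and $\theta_E-\theta_I>1/2$. In that critical case, a majority of one individual decides whether the density of cross-links tends to $2\theta_I$ or to $2\theta_E-1$. If the two groups of a critical system have exactly the same size, the density is asymptotically uniform between these values, and with probability tending to one the network is a split graph with a spectral gap. We also prove the extreme Thouless effect for the limiting model of extreme introverts and extroverts (XIE), and find the limiting eigenvalue distribution in all these cases. For XIE with equal groups, its ensemble average is a triangle.

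## 1. Introduction

Random matrix theory describes the spectra of networks well when the links are independent, or when their joint law is known. A network that arises as the steady state of a dynamics usually has neither property. Without detailed balance, the ensemble itself must be identified before its spectrum can be studied.

Preferred degree networks [1–4] are a simple example. An individual $i$ is chosen at random, and its degree $k_i$ is compared with its preferred degree $\kappa_i$. If $k_i\ge\kappa_i$, it cuts one of its links. Otherwise it links to someone who is not yet a neighbor. We study the basic rule, in which both choices are uniform (equation (2) of [4]), for $N_I$ introverts (I) and $N_E$ extroverts (E) with preferences $\kappa_I\le\kappa_E$. In general this dynamics violates detailed balance [2].

An exception is the XIE limit, where introverts always try to cut and extroverts always try to add. Its steady state is supported on split graphs, with adjacency matrices
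$$\mathbb A=\begin{pmatrix}0&\mathbb X\\ \mathbb X^T&\mathbb J-\mathbb I\end{pmatrix},\tag{1}$$
where $\mathbb J$ is the all-ones matrix. Liu, Schmittmann and Zia [5] found that
$$\mathcal P_{XIE}(\mathbb X)\propto\prod_{i\in I}k_i!\prod_{j\in E}p_j!,\tag{2}$$
where $p_j$ is the number of holes (absent links) at $j$. Simulations show an *extreme Thouless effect* [5, 6]: the density of cross-links jumps from $0$ to $1$ as $N_E$ passes $N_I$, and is spread over the whole interval when $N_I=N_E$. This picture is supported by a large $N$ perturbation theory away from the transition [4] and by mean-field calculations at the transition [7]. We know of no earlier proof.

Bassler and Zia [8] showed that, for an i.i.d. matrix $\mathbb X$, the bulk spectrum of (1) has a gap between $-1$ and $0$. They closed with two broader questions. How do the fluctuations and correlations of the true ensemble (2) appear in its spectrum? And what are the spectra for generic preferences, where the steady state is unknown?

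We answer the first question, and we answer the second on the global scale when the preferences are proportional to $N=N_I+N_E$. The principal finding is that the Thouless effect, the split structure and the gap do not require extreme preferences. For equal groups they all appear once $(\kappa_E-\kappa_I)/N$ has a limit above $1/2$. The steady state then agrees asymptotically, in total variation, with a conditioned version of (2). Below this threshold, or for unequal proportions, it is close to a single block model that is far from split.

Limits of dense dynamic graphs on bounded time intervals have been obtained for other models [9, 10]. Here the rates are discontinuous in the degrees, and we need the stationary law. We therefore classify the limiting trajectories that exist for all times.

Section 2 states and proves the results, beginning with this classification and ending with the spectra. Section 3 lists open problems, and three technical steps are placed in the Appendix.

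## 2. Results

Let each individual act at rate $N-1$; this does not change the stationary distributions. With $d_i=k_i/(N-1)$, the link $ij$ is created at rate $a_i+a_j$ and cut at rate $c_i+c_j$, where
$$a_i=\frac{\mathbf 1\{k_i<\kappa_i\}}{1-d_i},\qquad c_i=\frac{\mathbf 1\{k_i\ge\kappa_i\}}{d_i}.$$
The *generic model* is the regime in which, for $\tau\in\{I,E\}$,
$$N_\tau/N\to n_\tau\in(0,1),\qquad \kappa_\tau/N\to\theta_\tau,\qquad 0<\theta_I\le\theta_E<1 .$$
It is *critical* if $n_I=1/2$ and $\theta_E-\theta_I>1/2$. In that case put $f_-=2\theta_I$ and $f_+=2\theta_E-1$. For the XIE model we always assume $N_I/N\to1/2$, and put $f_-=0$, $f_+=1$.

Throughout, $\mathbb A$ is drawn from any stationary distribution $\mathcal P$. Two random graphs are *close* if they can be coupled so that the expected number of differing links is $o(N^2)$. The *block model* with parameters $w_{\tau\tau'}$ has independent links with these probabilities. The *random split graph with density $f$* is the case $(w_{II},w_{IE},w_{EE})=(0,f,1)$.

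The limiting form of the rule is
$$a(1-d)+cd=1,\qquad a\,(d-\theta)^+=c\,(\theta-d)^+=0.\tag{3}$$
A *balanced state* consists of numbers $a_I,c_I,a_E,c_E\ge0$ such that $(a_\tau,c_\tau,d_\tau,\theta_\tau)$ satisfies (3) for both types, where
$$w_{\tau\tau'}=\frac{a_\tau+a_{\tau'}}{a_\tau+c_\tau+a_{\tau'}+c_{\tau'}},\qquad d_\tau=n_Iw_{\tau I}+n_Ew_{\tau E}.\tag{4}$$

**Theorem 1.** *A non-critical generic model has exactly one balanced state. The graph $\mathbb A$ is close to the corresponding block model, and $\max_i|d_i-d_{\tau(i)}|\to0$ in probability, where $\tau(i)$ is the type of $i$. If $n_I\ge1/2$, then*
$$d_I=\theta_I,\qquad d_E=\min(\theta_E,\theta_c),\qquad \theta_c=1-\frac{n_I(1-\theta_I)(1-2\theta_I)}{1-2n_E\theta_I}.$$

The formulas for $n_I<1/2$ follow by exchanging links with holes and I with E.

Let $L$ be the number of links, and define
$$\Phi=\frac{L-\binom{N_E}{2}}{N_IN_E}.$$
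For a graph of the form (1), this is the density of cross-links.

**Theorem 2.** *Consider a critical generic model or the XIE model.*

*(i) If $N_I>N_E$, then $\Phi\to f_-$ in probability. If $N_I<N_E$, then $\Phi\to f_+$. If $N_I=N_E$, then $\Phi$ converges in law to the uniform distribution on $[f_-,f_+]$.*

*(ii) In each case, $\mathbb A$ is close to a random split graph whose density is drawn from the limit law of $\Phi$.*

*(iii) For a critical generic model with $N_I=N_E$,*
$$\big\|\mathcal P-\mathcal P_{XIE}(\,\cdot\mid f_-\le\Phi\le f_+)\big\|_{TV}\to0 .$$
*In particular, $\mathbb A$ has exactly the form (1) with probability tending to one.*

**Theorem 3.** *(i) In a non-critical generic model, the eigenvalue distribution of $\mathbb A/\sqrt N$ converges weakly, in probability, to the law with Stieltjes transform $n_IS_I+n_ES_E$. Here $S_I,S_E$ lie in the upper half plane and solve*
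$$-\frac1{S_\tau}=z+\sum_{\tau'}n_{\tau'}w_{\tau\tau'}(1-w_{\tau\tau'})S_{\tau'} .\tag{5}$$
*This law is a semicircle if and only if $\Sigma_I=\Sigma_E$, where $\Sigma_\tau=\sum_{\tau'}n_{\tau'}w_{\tau\tau'}(1-w_{\tau\tau'})$.*

*(ii) In each case of Theorem 2, the eigenvalue distribution of $\mathbb A/\sqrt{N/2}$ is within Lévy distance $o(1)$, in probability, of the semicircle of radius $2\sqrt{\Phi(1-\Phi)}$. For XIE with $N_I=N_E$, its ensemble average converges weakly to the density*
$$1-|\lambda|,\qquad |\lambda|\le1 .$$

**Theorem 4.** *Consider a critical generic model or the XIE model, with $N_I=N_E=M$. All error terms below are in probability.*

*(i) With probability tending to one, $\mathbb A$ has at most one eigenvalue in $(-1,0)$. For fixed $\lambda>0$, the number of eigenvalues in each of $[0,\lambda]$ and $[-1-\lambda,-1]$ is*
$$(1+o(1))\,\frac2\pi\sqrt{\frac{M\lambda(\lambda+1)}{\Phi(1-\Phi)}} .$$

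*(ii) The largest and smallest eigenvalues satisfy*
$$\lambda_\pm=\frac M2\Big(1\pm\sqrt{1+4\Phi^2}\Big)+O(1),\qquad \lambda_++\lambda_-=M-\frac1\Phi-1+o(1).$$
*For a random split graph of fixed density in $(0,1)$, the sum is instead $M-1/\Phi+o(1)$.*

Thus the giant fluctuations turn the averaged semicircle into a triangle. The remaining correlations lower the sum of the two outliers by one, whatever the density.

### 2.1 Considerations for a specific history

This subsection is deterministic and concerns the generic model. Put $K=2/\theta_I+2/(1-\theta_E)$. A *history* is a triple $\omega=(\tau,a,c)$, where $a,c\ge0$ are measurable functions on $\mathbb R$ with $1\le r:=a+c\le K$. With the weak-* topology of $L^\infty$, histories form a compact metrizable space. For two histories define
$$W_t(\omega,\omega')=\int_{-\infty}^t(a+a')(s)\,\exp\Big(-\int_s^t(r+r')\Big)\,ds\in[0,1].$$
This is the bounded solution of
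$$\dot W=(a+a')(1-W)-(c+c')W.$$
It is jointly continuous in $(t,\omega,\omega')$, since weak-* convergence makes the exponent converge locally uniformly.

Let $\mu$ be a probability measure on histories. Call $\omega$ *consistent with $\mu$* if (3) holds for almost every $t$, with $\theta=\theta_\tau$ and
$$d(t)=\int W_t(\omega,\omega')\,\mu(d\omega').$$
Then $0<d<1$. Indeed, $d(t)=0$ would force $a=0$ before $t$ and $c=0$ near $t$, contradicting $r\ge1$; the case $d(t)=1$ is symmetric. We write
$$\alpha=a(1-d)=1-cd\in[0,1]$$
for the fraction of actions that add a link.

We shall use the following **comparison principle** twice. Let $(d,\alpha)$ and $(\tilde d,\tilde\alpha)$ come from two solutions of (3) with the same $\theta$. Let $V_\pm\ge0$ be bounded Lipschitz functions on $\mathbb R$ with $V_+-V_-=d-\tilde d$. Suppose that, for some $\gamma>0$ and almost everywhere,
$$\dot V_+\le-\gamma V_+\ \text{ where }\alpha\le\tilde\alpha,\qquad \dot V_-\le-\gamma V_-\ \text{ where }\alpha\ge\tilde\alpha.\tag{6}$$
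Then $V_\pm\equiv0$.

To see this, let $V=\max(V_+,V_-)$. Where $d>\tilde d$, either $d>\theta$ and $\alpha=0$, or $\tilde d<\theta$ and $\tilde\alpha=1$. So $\alpha\le\tilde\alpha$ and $\dot V\le-\gamma V$ there. The set $d<\tilde d$ is symmetric. On the set $d=\tilde d$ we have $\dot V=\dot V_+=\dot V_-$ almost everywhere, and one of the inequalities (6) applies. Hence $V(t)\le e^{-\gamma T}V(t-T)$ for every $T>0$, and $V\equiv0$.

**Lemma 5.** *For each $\mu$ and each type, at most one history is consistent with $\mu$.*

*Proof.* Take two such histories $\omega,\tilde\omega$. Put $W=W_t(\omega,\omega')$, $\tilde W=W_t(\tilde\omega,\omega')$, $D=W-\tilde W$ and $V_\pm=\int D^\pm\,\mu(d\omega')$. Then
$$\dot D=H-\tilde H-r'D,\qquad H=a(1-W)-cW .$$
Let $\Gamma=\{\omega':D>0\}$. The shares of links and of holes lying in $\Gamma$ are
$$g=\frac1d\int_\Gamma W\,d\mu,\qquad h=\frac1{1-d}\int_\Gamma(1-W)\,d\mu .$$
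Since $W>\tilde W$ on $\Gamma$ and $W\le\tilde W$ off $\Gamma$, we have $g\ge\tilde g$ and $h\le\tilde h$. If $\alpha\le\tilde\alpha$, it follows that
$$\int_\Gamma H\,d\mu=\alpha h-(1-\alpha)g\le\tilde\alpha\tilde h-(1-\tilde\alpha)\tilde g=\int_\Gamma\tilde H\,d\mu .$$
As $r'\ge1$, this gives $\dot V_+\le-V_+$. Exchanging the two histories gives the other half of (6). So $D=0$ almost everywhere, $d=\tilde d$, and $0=\int\dot D\,d\mu=2(\alpha-\tilde\alpha)$. The rates therefore agree. ∎

**Lemma 6.** *Suppose that $\omega_I$ and $\omega_E$ are both consistent with $n_I\delta_{\omega_I}+n_E\delta_{\omega_E}$. Then their rates are constant in time and form a balanced state. In the non-critical case the balanced state is unique. In the critical case the balanced states are*
$$a_I=c_E=0,\qquad c_I=\frac2f,\qquad a_E=\frac2{1-f},\qquad f\in[f_-,f_+],\tag{7}$$
*and for these $(w_{II},w_{IE},w_{EE})=(0,f,1)$.*

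*Proof.* Write $n=n_I$ and $m=n_E$. By symmetry we may assume $n\ge m$. Let $x,f,y$ be the values of $W_t$ on the pairs II, IE, EE, so that
$$d_I=nx+mf,\qquad d_E=nf+my.$$
Let $\alpha$ and $\beta$ be the adding fractions of the introverts and the extroverts. Put $g=nf/d_E$ and $h=n(1-f)/(1-d_E)$, both in $[0,1]$, and define the currents
$$F=n[a_I(1-x)-c_Ix],\qquad G=\beta(1-h)-(1-\beta)(1-g),\qquad Q=\beta h-(1-\beta)g .$$
The equations for $W$ become
$$n\dot x=2F,\qquad m\dot y=2G,\qquad \dot f=\frac{2\alpha-1-F}{m}+\frac Qn,\qquad G+Q=2\beta-1.\tag{8}$$
In particular,
$$\dot d_I=2\alpha-1+F+\frac mnQ.\tag{9}$$

*Step 1: the degree of the introverts.* Where $d_I>\theta_I$, we have $\alpha=0$ and $F\le0$, so $\dot d_I\le-1+(m/n)\beta$. Where $d_I<\theta_I$, similarly, $\dot d_I\ge1-(m/n)(1-\beta)$. Thus $|d_I-\theta_I|$ is nonincreasing. If $n>m$, a nonzero value would grow linearly backward in time, so $d_I\equiv\theta_I$.

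Now let $n=m$, so that $|d_E-\theta_E|$ is also nonincreasing. Suppose $d_I(t_0)>\theta_I$. On $(-\infty,t_0]$ we then have $a_I=0$, hence $x=0$. The bound on $\dot d_I$ also gives
$$\int_{-\infty}^{t_0}(1-\beta)\le1.$$
Since $c_E\le(1-\beta)/\theta_E$, we get $1-y(t)\le2\int_{-\infty}^tc_E\to0$ as $t\to-\infty$. Moreover $d_E\le\theta_E$ at all times, since otherwise $\beta=0$ on a half line extending to $-\infty$.

So $d_E$ is nondecreasing and $d_I$ is nonincreasing. Their difference $(y-x)/2$ is at most $1/2$ and tends to $1/2$ as $t\to-\infty$. Therefore $x\equiv0$, $y\equiv1$, and both degrees are constant. This forces $\theta_E-\theta_I>1/2$ and the rates (7).

The hypothesis $d_E(t_0)<\theta_E$ gives the same conclusion, by exchanging links with holes and I with E. The argument did not use the order of $\theta_I$ and $\theta_E$. Hence either of $d_E(t_0)>\theta_E$ and $d_I(t_0)<\theta_I$ would force $\theta_I-\theta_E>1/2$, which is false.

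In the critical case, the remaining possibility $(d_I,d_E)\equiv(\theta_I,\theta_E)$ is excluded by $d_E-d_I\le1/2$. Substitution shows that (7) is balanced, so that case is finished. In every non-critical case we have shown that $d_I\equiv\theta_I$.

*Step 2: the non-critical case.* Define
$$s=\frac{n(1-x)}{1-\theta_I}+\frac{nx}{\theta_I}\in[\tfrac12,2],\qquad \phi=\frac{(1-x)\theta_I-x(1-\theta_I)}{(1-x)\theta_I+x(1-\theta_I)} .$$
Then $F=\frac s2(2\alpha-1+\phi)$. Eliminate $\alpha$ using (9) with $\dot d_I=0$, and use $m\dot f=-2F$. The result is
$$n\dot f=\nu\,(Q-\psi(f)),\qquad \nu=\frac{2s}{2+s}\in[\tfrac25,1].$$
Here $\psi=(n/m)\phi$, regarded as a function of $f$ through $x=(\theta_I-mf)/n$. Differentiation gives $\psi'\ge2\theta_I(1-\theta_I)$.

A balanced state exists by Appendix A.1; mark it with stars. It is itself a consistent pair, so $d_I^*=\theta_I$, $G^*=0$ and $Q^*=\psi(f^*)$. Also $0<f^*<1$, since otherwise $d^*_I\in\{0,1\}$. Put $u=n(f-f^*)$ and $v=m(y-y^*)$. Then $u+v=d_E-d_E^*$, and
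$$\dot u=\nu(Q-Q^*)-\nu\big(\psi(f)-\psi(f^*)\big),\qquad \dot v=2G .$$
We apply the comparison principle to the extroverts, with $V_\pm=u^\pm+v^\pm$. Assume $\beta\le\beta^*$, and let $\gamma>0$ be a small constant. There are three cases in which $V_+>0$.

- **$u>0\ge v$.** Here $g\ge g^*$ and $h\le h^*$. So $Q\le Q^*$, and $\dot u\le-\gamma u$.

- **$v>0\ge u$.** Here
$$g^*-g=\frac{nm(f^*y-fy^*)}{d_Ed_E^*}\ge nf^*v,$$
and in the same way $h-h^*\ge n(1-f^*)v$. Since $G$ is nondecreasing in $\beta$ and $G^*=0$,
$$G\le-\beta^*(h-h^*)-(1-\beta^*)(g^*-g)\le-\gamma v .$$

- **$u,v>0$.** Here $y^*<1$, so $c_E^*>0$ and $d_E>d_E^*\ge\theta_E$. Thus $\beta=0$ and $G=-my/d_E\le-v$. The last identity in (8) gives $Q-Q^*\le-G$. Hence
$$\dot u+\dot v\le(2-\nu)G-\gamma u\le-\gamma(u+v).$$

This proves the first half of (6). The second follows by exchanging links with holes, since Step 2 did not use the order of $\theta_I$ and $\theta_E$. So $f\equiv f^*$, $y\equiv y^*$ and $x\equiv x^*$. Finally, $Q=\psi(f^*)$ and $G=0$ give $\beta=\beta^*$, while $F=0$ gives $\alpha=\alpha^*$. Every consistent pair, and in particular every balanced state, therefore equals the starred one. ∎

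### 2.2 Ensembles with generic preferences

Run the stationary process for all $t\in\mathbb R$. For large $N$, each individual has a history $\omega_i=(\tau(i),a_i,c_i)$. Fix a metric on histories, and regard a balanced state as a pair of constant histories $\omega^*_\tau$.

**Proposition 7.** *For any generic model there are $\delta_N\to0$ such that, for large $N$ and with probability at least $1-e^{-N^{1/3}}$, some balanced state satisfies*
$$\operatorname{dist}(\omega_i,\omega^*_{\tau(i)})+|d_i(0)-d^*_{\tau(i)}|\le\delta_N\qquad\text{for every } i .$$

We need this for every $i$, because at criticality one individual can change the phase.

*Proof.* Let $\mathcal M_{ij}$ be the martingale part of $A_{ij}$. For an integer $T\ge1$ put
$$R_i(t)=\int_{-T}^t(a_i+c_i),\qquad Z_{ij}(t)=\int_{-T}^te^{R_i+R_j}\,d\mathcal M_{ij},\qquad Z_{ii}=0 .$$
For $i\ne j$ and $|t|\le T$, variation of constants gives
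$$\big|A_{ij}(t)-W_t(\omega_i,\omega_j)-e^{-R_i(t)-R_j(t)}Z_{ij}(t)\big|\le e^{-R_i(t)-R_j(t)}\le e^{-2(t+T)}.\tag{10}$$
In particular, $|Z_{ij}(t)|\le e^{4KT}+1$. Appendix A.2 shows that, with the stated probability,
$$\Big|\sum_{i\in U,\,j\in U'}Z_{ij}(t)\Big|\le N^{7/4},\qquad \Big|\sum_{j:\,\tau(j)=\tau}Z_{ij}(t)\Big|\le N^{3/4}\tag{11}$$
for all $T\le\log\log N$, all $|t|\le T$, all sets $U,U'$ of individuals, and all $i$ and $\tau$.

Take any deterministic sequence of trajectories obeying (11), with $N\to\infty$. It suffices to find a subsequence along which the conclusion holds with error $o(1)$. By compactness, we may assume $\mu_N=N^{-1}\sum_i\delta_{\omega_i}\to\mu$. Define
$$\mathcal E_i(t)=\Big|d_i(t)-\int W_t(\omega_i,\cdot)\,d\mu_N\Big|,\qquad \varepsilon_i=\int e^{-|t|}\mathcal E_i(t)\,dt .$$

First observe that, if $\omega_{i_N}\to\omega$ and $\varepsilon_{i_N}\to0$, then $\omega$ is consistent with $\mu$. Indeed, $d_{i_N}$ then converges in $L^1_{\rm loc}$ to $\int W_t(\omega,\cdot)\,d\mu$. The finite system satisfies (3) with $\theta=\kappa_i/(N-1)$. These relations are linear in $(a,c)$, so they pass to the limit.

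By bilinearity, the first bound in (11) gives $|u^{T}Zv|\le2N^{7/4}$ for all $u\in[-1,1]^N$ and $v\in[0,1]^N$. Choose $v_j=e^{-R_j(t)}$ and $u_i=\pm e^{-R_i(t)}$. By (10),
$$\frac1N\sum_i\mathcal E_i(t)\le O(N^{-1/4})+e^{-2(t+T)} .$$
Since $T$ is arbitrary, $N^{-1}\sum_i\varepsilon_i\to0$. Every neighborhood of a point of $\operatorname{supp}\mu$ contains a positive fraction of the $\omega_i$. So the observation shows that every such point is consistent with $\mu$. Lemmas 5 and 6 now give
$$\mu=n_I\delta_{\omega_I^*}+n_E\delta_{\omega_E^*}$$
for a balanced state.

It remains to exclude exceptional individuals. Fix $T$ and $|t|\le T$. Since $R_j(t)$ is a continuous function of $\omega_j$, the convergence of $\mu_N$ implies
$$\frac1N\sum_j\big|e^{-R_j(t)}-e^{-r^*_{\tau(j)}(t+T)}\big|\to0 .$$
The second bound in (11) and the boundedness of $Z_{ij}$ then give
$$\max_i\frac1N\Big|\sum_je^{-R_j(t)}Z_{ij}(t)\Big|\to0.$$
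Using (10) and letting $T\to\infty$, we get $\max_i\mathcal E_i(t)\to0$ for each $t$. Dominated convergence gives $\max_i\varepsilon_i\to0$. Hence every limit point of every sequence $\omega_{i_N}$ is consistent with $\mu$, and equals $\omega^*_\tau$ by Lemma 5. Together with $\max_i\mathcal E_i(0)\to0$, this proves the claim. ∎

*Proof of Theorem 1.* Uniqueness is Lemma 6, and the convergence of the degrees is Proposition 7. Appendix A.3 converts the convergence of the histories into closeness to the block model.

To compute $d_E$, use the notation of Lemma 6, which gives $d_I=\theta_I$. In a balanced state, (8) yields $n\alpha+m\beta=1/2$, and (4) yields
$$x=\frac{\alpha\theta_I}{\alpha\theta_I+(1-\alpha)(1-\theta_I)} .$$
If $d_E>\theta_E$, then $\beta=y=0$ and $\alpha>1/2$. This gives $x>\theta_I>f$ and $d_E=nf<\theta_I$, a contradiction. If $d_E<\theta_E$, then $\beta=y=1$, and so
$$\alpha=1-\frac1{2n},\qquad x=\frac{(n-m)\theta_I}{1-2m\theta_I},\qquad 1-f=\frac{(1-\theta_I)(1-2\theta_I)}{1-2m\theta_I}.$$
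Thus $d_E=\theta_c$. Conversely, if $\theta_c<\theta_E$, these values define a balanced state, which is the unique one. ∎

The threshold $1/2$ is sharp for the split structure. Suppose $n>m$, or $n=m$ and $\theta_E-\theta_I<1/2$. Then $0<\alpha<1$. For $n>m$ this follows from $n\alpha+m\beta=1/2$, and for $n=m$ the values $\alpha=0,1$ would give $|d_E-d_I|=1/2$. So $0<x<1$. With probability tending to one, every set containing at least half of the introverts has link density $x+o(1)$. Order $N^2$ links must then be changed to make the graph split.

### 2.3 Critical ensembles

The XIE rates are unbounded, so Proposition 7 does not apply to them. We use (2) instead. Put $\Delta=\sqrt N\log N$.

**Lemma 8.** *In the XIE model one can introduce positive variables $s_i$ $(i\in I)$ and $t_j$ $(j\in E)$ with the following properties.*

*(a) Given $\mathbb X$, they are independent gamma variables with shapes $k_i+1$ and $p_j+1$.*

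*(b) Given $(s,t)$, the $X_{ij}$ are independent, with means $s_i/(s_i+t_j)$.*

*(c) Given $s$, the $t_j$ are i.i.d. with density proportional to $e^{-U(t)}$, where $U(t)=t-\sum_i\log(s_i+t)$. The symmetric statement holds given $t$.*

*(d) With probability $1-o(N^{-10})$, all $s_i$ and $k_i$ equal $\Phi N_E+O(\Delta)$, and all $t_j$ and $p_j$ equal $(1-\Phi)N_I+O(\Delta)$.*

*Proof.* Take (a) as the definition. The factorials in (2) cancel, leaving a joint density proportional to
$$e^{-\sum_is_i-\sum_jt_j}\prod_{i,j}s_i^{X_{ij}}t_j^{1-X_{ij}} .$$
This gives (b), and summing over $\mathbb X$ gives (c).

By gamma tail bounds, all $|s_i-k_i|$ and $|t_j-p_j|$ are at most $\Delta$, outside an event of probability $O(e^{-c\log^2N})$ for some $c>0$. In particular, all $s_i$ and $t_j$ are then at most $N$. Condition on such an $s$ and on $\max_jt_j\le N$. The $t_j$ are i.i.d. on $[0,N]$, where $U''\ge N_I/(4N^2)$. Gaussian concentration for strongly log-concave laws puts them all within $\Delta$ of their common mean, outside an event of probability of the same form.

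So the $p_j$ differ from one another by $O(\Delta)$, and their average is $(1-\Phi)N_I$. The same argument applies to the $k_i$. ∎

*Proof of Theorem 2(i).* Say that an individual *cuts* or *adds* in a given graph if it would do so when chosen. For a sequence $\epsilon=\epsilon_N\ge1/N$, call a graph *regular* if:

- $\Phi\in[f_--\epsilon,f_++\epsilon]$;
- every introvert cuts, provided $\Phi\ge f_-+\epsilon$;
- every extrovert adds, provided $\Phi\le f_+-\epsilon$.

If $\epsilon\to0$ slowly enough, $\mathbb A$ is regular with probability at least $1-N^{-10}$. For XIE this follows from Lemma 8(d). For the generic model, Proposition 7 and (7) give some $f\in[f_-,f_+]$ such that $d_i=f/2+o(1)$ for all introverts and $d_j=(1+f)/2+o(1)$ for all extroverts. Summing the degrees gives $\Phi=f+o(1)$, and regularity follows.

We now make precise the picture of $L$ as a random walk, which goes back to [5, 6]. Let $[\ell_-,\ell_+]$ be the range of $L$ corresponding to $\Phi\in[f_-+\epsilon,f_+-\epsilon]$, and put $\pi_\ell=\mathcal P(L=\ell)$. In a steady state, the probability flows between adjacent values of $L$ are equal, with or without detailed balance:
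$$\mathbf E[\#\text{adders};\,L=\ell]=\mathbf E[\#\text{cutters};\,L=\ell+1].$$
A regular graph with $L\ge\ell_-$ has at least $N_I$ cutters and at most $N_E$ adders. For $L\le\ell_+$ both inequalities are reversed. Hence
$$\begin{aligned}N_I\pi_{\ell+1}&\le N_E\pi_\ell+2N^{-9}&&(\ell\ge\ell_-),\\ N_E\pi_\ell&\le N_I\pi_{\ell+1}+2N^{-9}&&(\ell<\ell_+).\end{aligned}\tag{12}$$

If $N_I>N_E$, the first line gives $\pi_{\ell_-+k}\le(1-1/N)^k+O(N^{-9})$. So $\mathcal P(L>\ell_-+N^{3/2})\to0$, and $\Phi\to f_-$ by regularity. The case $N_I<N_E$ is symmetric.

If $N_I=N_E$, then (12) gives $\pi_\ell\le\pi_{\ell'}+O(N^{-8})$ for all $\ell$ and all $\ell'\in[\ell_-,\ell_+]$. Thus $\pi$ is constant on $[\ell_-,\ell_+]$ up to $O(N^{-8})$, and is $O(N^{-2})$ everywhere. By regularity, the mass outside $[\ell_-,\ell_+]$ is $O(\epsilon)$. This is the uniform law. ∎

*Proof of Theorem 2(ii).* For the generic model, let $\hat f$ be the point of $[f_-,f_+]$ nearest to the value of $\Phi$ at time $0$. Appendix A.3 applies to the state (7) with $f=\hat f$.

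For XIE, let $\hat f=s_1/(s_1+t_1)$. By Lemma 8, with probability tending to one, $\hat f=\Phi+o(1)$ and all conditional link probabilities are $\hat f+o(1)$.

In both cases $\mathbb A$ is close to a random split graph with density $\hat f$. By (i), the law of $\hat f$ converges to the required limit. Finally, links of probabilities $f$ and $\hat f$ can be coupled to differ with probability $|f-\hat f|$. ∎

*Proof of Theorem 2(iii).* We show that both laws are nearly invariant under the XIE dynamics for times $o(N^2)$, and that they coalesce within such a time.

*Step 1: no one reaches their preferred degree.* Let $T_N=o(N^2)$, and run either stationary model. We claim that, with probability tending to one, all introverts cut and all extroverts add throughout $[0,T_N]$, and $\Phi$ changes by $o(1)$.

The total jump rate is at most $N^2$. So the expected number of visits to irregular graphs is at most $(1+N^2T_N)N^{-10}$. While the graph is regular and $L\in[\ell_-,\ell_+]$, the process $L$ is a simple symmetric random walk. Its maximal displacement is $O(N\sqrt{T_N})=o(N^2)$ in probability. By (i), it starts inside this interval and stays there with probability tending to one. This proves the claim.

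During such a period no I–I link is created, and each existing one is cut at rate at least $2$. The same holds for E–E holes. Taking $T_N=N$ and using stationarity, we see that $\mathbb A$ has the form (1) with probability $1-o(1)-O(N^2e^{-2N})$.

Let $\mathcal P_1$ be $\mathcal P$ conditioned on the form (1). Let $\mathcal P_2$ be $\mathcal P_{XIE}$ conditioned on $B=\{f_-\le\Phi\le f_+\}$, where $f_\pm$ are the endpoints for the generic model. Write $\mathcal K_t$ for the XIE transition kernel. Then
$$\|\mathcal P_k\mathcal K_{T_N}-\mathcal P_k\|_{TV}\to0,\qquad k=1,2.\tag{13}$$
For $k=1$, this holds because the two dynamics coincide as long as all introverts cut and all extroverts add. For $k=2$, note that $\mathcal P_{XIE}(B)\to f_+-f_->0$, and that stationarity gives
$$\mathcal P_2\mathcal K_{T_N}\le\mathcal P_{XIE}/\mathcal P_{XIE}(B).$$
The right side equals $\mathcal P_2$ on $B$. The left side gives $B$ mass $1-o(1)$, by the claim and (i).

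*Step 2: coalescence.* By (ii), both $\mathcal P_1$ and $\mathcal P_2$ are close to a random split graph with density uniform on $[f_-,f_+]$. For $\mathcal P_2$ we use here that $\Phi$ and the density differ by $o(1)$ in the coupling of (ii). So we can start two XIE processes from these laws with Hamming distance $D_0$, where $\mathbf ED_0=o(N^2)$.

On a pair where the two processes agree, flip both together at the smaller of the two rates, and flip one alone at the excess rate. On a pair where they disagree, use independent flips. Each disagreement is then removed at rate at least $2$.

Disagreements are created no faster than they are removed. To check this, take an introvert with degrees $0<k\le k'$ in the two graphs and with $l$ common links. In units of $N-1$, its cuts create disagreements at rate $l/k-l/k'$. They remove disagreements at rate $(1-l/k)+(1-l/k')$, which is at least as large. If $k=0$, none are created. The same count applies to the holes of an extrovert.

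Let $\Psi(D)=D\log(eN^2/D)$, with $\Psi(0)=0$. This function is increasing on $[0,N^2]$, and $\Psi''(D)=-1/D$. While the distance $D$ is positive, the drift of $\Psi(D)$ is therefore at most
$$2D\,[\Psi(D+1)-2\Psi(D)+\Psi(D-1)]\le-\frac{2D}{D+1}\le-1 .$$
By optional stopping and Jensen's inequality, the mean coalescence time is at most $\Psi(\mathbf ED_0)=o(N^2)$. Choose $T_N=o(N^2)$ with $\Psi(\mathbf ED_0)/T_N\to0$. Then $\|\mathcal P_1\mathcal K_{T_N}-\mathcal P_2\mathcal K_{T_N}\|_{TV}\to0$, and (13) completes the proof. ∎

### 2.4 Spectra

*Proof of Theorem 3.* By the Hoffman–Wielandt inequality, the quadratic Wasserstein distance between the eigenvalue distributions of $\mathbb A/\sqrt N$ and $\mathbb A'/\sqrt N$ is at most $\|\mathbb A-\mathbb A'\|_F/N$. By Theorems 1 and 2(ii), we may therefore replace $\mathbb A$ by a block model. Its mean is a matrix of rank at most two plus a bounded diagonal, and can be dropped.

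We use the following known result (see [11]). Let a symmetric matrix have independent, centered, bounded entries, with variance $\sigma^2_{\tau\tau'}$ on blocks of limiting proportions $n_\tau$. After division by $\sqrt N$, its eigenvalue distribution converges to the law with Stieltjes transform $\sum_\tau n_\tau S_\tau$. Here $S$ is the unique solution in the upper half plane of $-1/S_\tau=z+\sum_{\tau'}n_{\tau'}\sigma^2_{\tau\tau'}S_{\tau'}$.

This gives (5). If $\Sigma_I=\Sigma_E$, then $S_I=S_E$ and the law is a semicircle. In general its second and fourth moments are $\sum_\tau n_\tau\Sigma_\tau$ and $2\sum_\tau n_\tau\Sigma_\tau^2$. For a semicircle the fourth moment is twice the square of the second, which forces $\Sigma_I=\Sigma_E$.

For a random split graph of density $f$ with $n_I=1/2$, we have $\Sigma_I=\Sigma_E=f(1-f)/2$. In the coupling, $\Phi-f\to0$ in probability, and this gives the first claim of (ii). When $f$ is uniform on $[0,1]$, the average of the semicircles has even moments
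$$\frac1{k+1}\binom{2k}{k}\int_0^1f^k(1-f)^k\,df=\frac1{(k+1)(2k+1)}=\int_{-1}^1\lambda^{2k}(1-|\lambda|)\,d\lambda .$$
Both laws are symmetric and compactly supported, so they coincide. ∎

*Proof of Theorem 4.* By Theorem 2(iii), it suffices to treat XIE. By Theorem 2(i) and Lemma 8(d), we may assume that $q=s_1/(s_1+t_1)=\Phi+o(1)$ lies in $[\delta,1-\delta]$, and let $\delta\to0$ at the end.

(i) We start from the reduction in [8]. Removing the rank one matrix $\mathbb J$ from (1) leaves a matrix whose eigenvalues are the roots of $\rho^2+\rho=\eta^2$, where $\eta$ runs over the singular values of $\mathbb X$. No root lies in $(-1,0)$, so interlacing gives the first claim. It remains to count the singular values below $\sqrt{\lambda(\lambda+1)}$.

Condition on $(s,t)$ such that $s_i-s_1$, $t_j-t_1$ and $s_1+t_1-M$ are all $O(\Delta)$. We have the identity
$$\frac1{s_i+t_j}=\frac{s_1+t_1}{(s_i+t_1)(s_1+t_j)}\cdot\frac1{1-\xi_i\zeta_j},\qquad \xi_i=\frac{s_i-s_1}{s_i+t_1},\quad \zeta_j=\frac{t_j-t_1}{s_1+t_j},$$
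in which $\xi_i\zeta_j=O(N^{-1}\log^2N)$. Expanding to first order shows that the matrix of conditional means is within $o(1)$ in norm of a matrix of rank at most two.

The conditional standard deviations are
$$\frac{\sqrt{s_it_j}}{s_i+t_j}=\sigma u_iv_j+O(N^{-1}\log^2N),\qquad \sigma=\sqrt{q(1-q)},$$
where $u_i,v_j=1+o(1)$ uniformly. Let $\mathbb Y$ be the matrix of standardized entries of $\mathbb X$. A matrix with independent centered entries of size $O(N^{-1}\log^2N)$ has norm $o(1)$ in probability. Hence
$$\mathbb X=\sigma\operatorname{diag}(u)\,\mathbb Y\operatorname{diag}(v)+(\text{rank at most }2)+(\text{norm }o(1)).\tag{14}$$

The entries of $\mathbb Y$ are independent and bounded, with mean zero and variance one. For such matrices we use the rigidity estimate of [12, Theorem 1.1 and (1.13)]. It says that, for fixed $\epsilon>0$ and with probability tending to one, each of the smallest $M/2$ singular values of $\mathbb Y/\sqrt M$ is within $M^{-1+\epsilon}$ of the corresponding quantile of the density $\sqrt{4-x^2}/\pi$ on $[0,2]$.

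So $\mathbb Y$ has $(1+o(1))\,2\eta\sqrt M/\pi$ singular values below any fixed $\eta>0$. By (14), the count for $\mathbb X$ is $(1+o(1))\,2\eta\sqrt M/(\pi\sigma)$. This proves (i).

(ii) Let $v_I$ and $v_E$ be the empirical variances of the $k_i$ and of the $p_j$. We compute the empirical variance of the $t_j$ in two ways.

First condition on $s$. The convex function $U$ of Lemma 8(c) has its minimum at $t_0=M-s_1+O(\Delta)$. Within distance $M^{2/3}$ of $t_0$, we have $U''=(1+o(1))/M$. So $(t_j-t_0)/\sqrt M$ converges to a standard Gaussian with all its moments, and the empirical variance is $M+o(M)$.

Next condition on $\mathbb X$. Each $t_j$ is $p_j+1$ plus independent centered noise of variance $p_j+1$. By Lemma 8(d), the empirical covariance of this noise with the $p_j$ is $O(\Delta)$. So the empirical variance is also $v_E+(1-\Phi)M+o(M)$. Comparing, and arguing symmetrically for the introverts,
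$$v_E=\Phi M+o(M),\qquad v_I=(1-\Phi)M+o(M).$$

Now decompose $\mathbb R^N$ into the span of the normalized indicator vectors of $I$ and $E$, and its orthogonal complement. In this decomposition,
$$\mathbb A=\begin{pmatrix}\mathbb B&\mathbb C^T\\ \mathbb C&\mathbb H\end{pmatrix},\qquad \mathbb B=\begin{pmatrix}0&\Phi M\\ \Phi M&M-1\end{pmatrix},\qquad \mathbb C^T\mathbb C=\operatorname{diag}(v_E,v_I).$$
By Theorem 2(ii), $\|\mathbb H\|\le1+\|\mathbb X-\Phi\mathbb J\|=o(M)$. The eigenvalues $b_+>0>b_-$ of $\mathbb B$ are both of order $M$, so $\lambda_\pm=b_\pm+o(M)$. By the Schur complement formula, $\lambda_\pm$ is an eigenvalue of
$$\mathbb B+\mathbb C^T(\lambda_\pm-\mathbb H)^{-1}\mathbb C=\mathbb B+\mathbb C^T\mathbb C/b_\pm+o(1).$$
This is a bounded perturbation of a matrix whose eigenvalues are separated by order $M$. If $e_\pm$ are the unit eigenvectors of $\mathbb B$, then
$$\lambda_\pm=b_\pm+\langle e_\pm,\mathbb C^T\mathbb Ce_\pm\rangle/b_\pm+o(1).$$
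This gives the first formula, and summing gives
$$\lambda_++\lambda_-=\operatorname{tr}\mathbb B+\operatorname{tr}(\mathbb B^{-1}\mathbb C^T\mathbb C)+o(1)=M-1-\frac{v_E}{\Phi^2M}+o(1).$$
For XIE, insert $v_E=\Phi M+o(M)$. For independent links the same computation applies with $v_I,v_E=\Phi(1-\Phi)M+o(M)$. ∎

For independent links with $M=100$ and density $1/2$, the formula gives $98$. The outliers observed in [8] sum to $120.06-22.10=97.96$.

## 3. Summary and outlook

We have identified the large $N$ steady state, up to $o(N^2)$ links, of a two-species preferred degree network with preferences proportional to $N$. Off the critical set $n_I=1/2$, $\theta_E-\theta_I>1/2$, it is a single block model with spectrum given by (5). On the critical set, with exactly equal groups, all individuals are frustrated at once. The dynamics then coincides with XIE for long periods, and the split structure, the flat distribution of cross-links and the spectral gap follow.

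Several questions remain. Our proofs for the generic model use bounded rates, so they do not cover preferences of order $o(N)$. Nor do they cover the variant of [2, 3], in which an individual first decides whether to act within its own group. Lemma 5 and the martingale estimates extend to more than two species, but Lemma 6 is specific to two, and we do not know whether oscillations or coexisting steady states can occur with more. Finally, closeness to a block model controls only the global spectrum. Local eigenvalue statistics off the critical set will need finer information about the steady state.

## Appendix

### A.1 Existence of a balanced state

For $(\alpha_I,d_I,\alpha_E,d_E)\in[0,1]^4$, put
$$a_\tau=\frac{\alpha_\tau}{1-\min(d_\tau,\theta_\tau)},\qquad c_\tau=\frac{1-\alpha_\tau}{\max(d_\tau,\theta_\tau)} .$$
Map $d_\tau$ to the value given by (4), and map $\alpha_\tau$ to the point of $[0,1]$ nearest to $\alpha_\tau+\theta_\tau-d_\tau$. This continuous map has a fixed point by Brouwer's theorem. At that point, $d_\tau>\theta_\tau$ forces $\alpha_\tau=0$, and $d_\tau<\theta_\tau$ forces $\alpha_\tau=1$. So (3) holds.

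### A.2 Martingale bounds

Consider a martingale started at zero, with jumps at most $b$ and predictable quadratic variation at most $V$. Bernstein's inequality [13, Lemma 2.1] bounds the probability that its absolute value ever reaches $x$ by
$$2\exp\Big(-\frac{x^2}{2(V+bx)}\Big).$$

For $T\le\log\log N$, the integrands defining $Z_{ij}$ are at most $e^{4KT}=N^{o(1)}$. Distinct pairs never flip simultaneously, and each flips at rate at most $2K$. For both sums in (11) we may therefore take $b=N^{o(1)}$, with $V=N^{2+o(1)}$ for the first and $V=N^{1+o(1)}$ for the second.

The failure probabilities are $\exp(-N^{3/2-o(1)})$ and $\exp(-N^{1/2-o(1)})$. For each $T$ there are $4^N$ sums of the first kind and $2N$ of the second. A union bound gives a total failure probability below $e^{-N^{1/3}}$ for large $N$.

### A.3 From histories to independent links

Suppose that a balanced state is chosen as a function of $\mathbb A(0)$, and that $\max_i\operatorname{dist}(\omega_i,\omega^*_{\tau(i)})\to0$ in probability. We show that $\mathbb A$ is close to the corresponding block model, averaged over this choice.

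Use Kurtz's random time change representation [14, Section 6.4]. Each pair $ij$ carries two unit Poisson processes $\Pi^\pm$, and all of these are independent of one another and of $\mathbb A(0)$. Define the clocks
$$\Lambda^+(t)=\int_0^t(a_i+a_j),\qquad \Lambda^-(t)=\int_0^t(c_i+c_j).$$
The entry $A_{ij}$ is set to $1$ when $\Lambda^+$ reaches a point of $\Pi^+$, and to $0$ when $\Lambda^-$ reaches a point of $\Pi^-$.

Build a reference process from the same points, using the clocks $\rho^\pm t$ given by the constant rates of the balanced state. Start it from a conditionally independent sample of the block model. Given $\mathbb A(0)$, it has the law of the block model at all times. Note that $2\le\rho^++\rho^-\le2K$.

Fix $T,\delta>0$. With probability tending to one, $|\Lambda^\pm(t)-\rho^\pm t|\le\delta$ for all pairs and all $t\le T$. Call a pair *bad* if one of the following occurs.

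- Neither reference clock reaches a point by time $T$. This has probability at most $e^{-2T}$.
- For one of the signs, $\Pi^\pm$ has a point within $\delta$ of $\rho^\pm T$. This has probability at most $4\delta$.
- There are points $z^\pm\in\Pi^\pm\cap[0,\rho^\pm T]$ with $|z^+\rho^--z^-\rho^+|\le\delta(\rho^++\rho^-)$. The expected number of such pairs of points is at most $4KT\delta$.

On a pair that is not bad, both processes reach the same nonempty set of points by time $T$. They also reach points of opposite signs in the same order. Indeed, suppose the true process reaches $z^+$ at time $t$, and $z^-$ later. Then $z^+\le\rho^+t+\delta$ and $z^-\ge\rho^-t-\delta$, so
$$z^+\rho^--z^-\rho^+\le\delta(\rho^++\rho^-).$$
Since the pair is not bad, the left side is negative, and the reference process also reaches $z^+$ first. The other order is symmetric.

The two entries therefore agree at time $T$. The expected fraction of differing links is at most $e^{-2T}+4\delta+4KT\delta+o(1)$. Since $\mathbb A(T)$ has law $\mathcal P$, letting $\delta\to0$ and then $T\to\infty$ proves closeness.
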